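# Fisher Information of Deep Networks with Many Outputs: The Exact Maximum Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karakida, Akaho and Amari computed the mean, second moment and maximum of the eigenvalues of the Fisher information matrix (FIM) of a random network of width $M$ with a bounded number $C$ of outputs. For $C$ proportional to $M$, they placed the maximum only between the orders $M$ and $M^2$. We determine all three statistics exactly for $C=O(M)$, at every fixed depth and every sample size $T\le\infty$, without assuming gradient independence. The maximum eigenvalue is the threshold at which an explicit system of layer-wise inequalities becomes solvable. With at least two hidden layers, the earlier formula is correct precisely when $C=o(M)$. Beyond that range, the limit can depend on $T/\log M$, and gradient independence can give a wrong answer, even for ReLU networks.

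## 1 Introduction

The largest eigenvalue of the FIM measures the sharpest direction in parameter space and limits the step size of gradient descent. For random networks with $C=O(1)$, Karakida, Akaho and Amari [1, Theorem 4] found

$$\lambda_{max}\sim\Lambda_0M,\qquad \Lambda_0=\alpha\Big(\frac{T-1}{T}\kappa_2+\frac1T\kappa_1\Big),\tag{1}$$

with constants given by mean field recurrences. Their argument uses the fact that the gradients of different outputs are almost orthogonal.

In autoencoders and in problems with many labels, the output layer is as wide as the hidden layers. The small overlaps between outputs then add up to a leading-order effect, and [1, Section 4.3] gives only inequalities. Crude norm estimates show that $\lambda_{max}$ still has order $M$. The problem is to find the constant.

### 1.1 Main results

We first give the mean and the exact second moment for $C/M\to\gamma\in[0,\infty)$ (Theorem 1). Our main result is the limit of $\lambda_{max}/M$, for fixed $T$ (Theorem 2) and for $T\to\infty$ at any rate, including the expected FIM (Theorem 3). In the latter case there are only three scalar unknowns per layer.

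We then find the exact range of validity of (1) (Corollary 4) and treat $C\gg M$ (Corollary 5). Finally, we identify the condition that gradient independence omits, and prove that the omission can change $\lambda_{max}$ at leading order (Theorem 6).

### 1.2 Related works

The sequels [2, 3] to [1] treat the top eigenvectors, normalization and softmax outputs, with $C$ fixed. Yang [4] justified the gradient independence assumption of [5] for the mean field recurrences. Spectral distributions of the FIM, or of its dual, the neural tangent kernel, were derived in [6, 7, 8] for boundedly many outputs.

The closest work is by Hayase and Karakida [9], who take $C=M$. They use orthogonal weights and assume asymptotic freeness. Their results on the spectral distribution and the edge of its support concern one input, and for several inputs they obtain the mean. A limiting distribution does not detect outliers, so it does not determine $\lambda_{max}$.

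Our proof combines Gaussian conditioning, as used in [4], with the comparison theorem of Bandeira, Cipolloni, Schröder and van Handel [10]. Linearization and the perturbation argument in Lemma 9 follow ideas of Haagerup and Thorbjørnsen [11]. Lemma 10 is a multilayer analogue of the norm formulas of Lehner [12] and of Parmaksiz and van Handel [13] for linear and quadratic expressions. The outliers in Theorem 6 arise by a mechanism known from spectral initialization in phase retrieval [14].

## 2 Preliminaries

### 2.1 Fisher information matrix

For a network $f_\theta$ with $P$ parameters and $C$ outputs, let

$$F=\frac1T\sum_{t=1}^T\sum_{k=1}^C\nabla_\theta f_k(x(t))\nabla_\theta f_k(x(t))^\top .$$

The sample size may depend on $M$, and $T=\infty$ means expectation over the input. Put $m_\lambda=\mathrm{Tr}F/P$, $s_\lambda=\mathrm{Tr}F^2/P$ and $\lambda_{max}=\|F\|$. Limits of random quantities are in probability.

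### 2.2 Network architecture and random connectivity

For a fixed depth $L\ge2$, let

$$u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l),\qquad h^0=x,\qquad f=u^L .$$

The widths satisfy $M_l/M\to\alpha_l\in(0,\infty)$ for $0\le l<L$. The output width is $M_L=C$, with $C/M\to\alpha_L=\gamma\in[0,\infty)$.

As in [1], the variables $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$, $b^l_i\sim\mathcal N(0,\sigma_b^2)$ and $x_i(t)\sim\mathcal N(0,1)$ are independent, and $\sigma_w,\sigma_b>0$. The activation is Lipschitz and nonconstant, and $\phi'$ is piecewise Lipschitz with finitely many breakpoints. This includes linear, tanh, erf, ReLU and leaky ReLU units. We write

$$\alpha=\sum_{l=1}^{L-1}\alpha_l\alpha_{l-1},\qquad\alpha'=\alpha+\gamma\alpha_{L-1}=\lim P/M^2,\qquad w_l=\sigma_w^2\alpha_l/\alpha_{l-1}.$$

### 2.3 Mean-field variables

Let $\omega,\xi_0,\xi_1,\dots$ be independent standard Gaussians, and let $\langle\cdot\rangle$ denote expectation given $(\omega,\xi_0)$. Start from $\hat q^0=1$ and $\hat q^0_{st}=0$. The *reference unit* of layer $l$ is

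$$\bar u=\sigma_b\omega+\sigma_w\sqrt{\hat q^{l-1}_{st}}\,\xi_0,\qquad u_t=\bar u+\sigma_l\xi_t,\qquad\sigma_l^2=\sigma_w^2(\hat q^{l-1}-\hat q^{l-1}_{st}).$$

Write $\mathrm E_l$ for its expectation, and set $\hat q^l=\mathrm E_l[\phi(u_1)^2]$ and $\hat q^l_{st}=\mathrm E_l[\langle\phi(u_1)\rangle^2]$. For $l<L$ define

$$d_t=\phi'(u_t),\qquad e_0=\frac{\langle\phi(u_1)\rangle}{\sqrt{\hat q^l_{st}}},\qquad e_t=\frac{\phi(u_t)-\langle\phi(u_1)\rangle}{\sqrt{\hat q^l-\hat q^l_{st}}}.$$

The variables $e_0,e_1,\dots$ are orthonormal. In layer $L$, put $d_t=1$ and $e_0=e_t=0$. Let $m=\langle d_1\rangle$ and $n=\langle d_1^2\rangle$. Since $\phi$ is nonconstant and Gaussian convolution is injective, $0<\hat q^l_{st}<\hat q^l$ and $\mathrm E_l[m^2]>0$ for $l\ge1$.

The remaining macroscopic variables satisfy

$$\tilde q^l=\sigma_w^2\mathrm E_l[n]\,\tilde q^{l+1},\qquad\tilde q^l_{st}=\sigma_w^2\mathrm E_l[m^2]\,\tilde q^{l+1}_{st},$$

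$$k^{l+1}=\alpha_l\hat q^l+\sigma_w^2\mathrm E_l[n]\,k^l,\qquad k^{l+1}_{st}=\alpha_l\hat q^l_{st}+\sigma_w^2\mathrm E_l[m^2]\,k^l_{st},$$

with $\tilde q^L=\tilde q^L_{st}=1$, $k^1=\alpha_0$ and $k^1_{st}=0$. The constants in (1) are $\kappa_1=k^L/\alpha$ and $\kappa_2=k^L_{st}/\alpha$.

For symmetric matrices we write

$$X\star Y=X(I-YX)^{-1},$$

which equals $(X^{-1}-Y)^{-1}$ for invertible $X$. On pairs $X,Y\succeq0$ with $X^{1/2}YX^{1/2}\prec I$, it is positive semidefinite and increasing in both arguments. Finally, $\iota=(1,\dots,1)^\top/\sqrt T$ and $J=\iota\iota^\top$.

## 3 FIM statistics for many outputs

### 3.1 Mean and variance of eigenvalues

**Theorem 1.** *For every sequence $T\in\mathbb N\cup\{\infty\}$,*

$$m_\lambda\sim\frac{Ck^L}{\alpha'M},\qquad s_\lambda\sim\frac C{\alpha'}\Big[\Big(1-\frac1T\Big)\big((k^L_{st})^2+\gamma\kappa_4\big)+\frac1T\big((k^L)^2+\gamma\kappa_3\big)\Big],$$

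*where*

$$\kappa_3=\sigma_w^4\sum_{l=1}^{L-1}\frac{\mathrm E_l[d_1^4]}{\alpha_l}(\tilde q^{l+1}k^l)^2,\qquad\kappa_4=\sigma_w^4\sum_{l=1}^{L-1}\frac{\mathrm E_l[n^2]}{\alpha_l}(\tilde q^{l+1}k^l_{st})^2 .$$

The proof is in Supplementary Material A.2. For $\gamma=0$ this recovers Theorems 1 and 3 of [1]. For $\gamma>0$ it replaces bounds on $s_\lambda$ that differ by a factor $C$.

### 3.2 Maximum eigenvalue for a fixed sample size

Let $D=\mathrm{diag}(d_1,\dots,d_T)$, $e=(e_0,\dots,e_T)^\top$, $\xi=(\xi_0,\dots,\xi_T)^\top$ and

$$A_l=\alpha_{l-1}\big(\hat q^{l-1}_{st}J+(\hat q^{l-1}-\hat q^{l-1}_{st})I/T\big).$$

Given $\lambda>0$, put $\Gamma_L=I/\lambda$. The unknowns are positive semidefinite $T\times T$ matrices $\Sigma_1,\dots,\Sigma_L$ and $\Gamma_1,\dots,\Gamma_{L-1}$. With $Y=D\Gamma_lD$ in layer $l$, we impose a unit-wise, a forward and a backward condition:

$$\operatorname{ess\,sup}\|\Sigma_l^{1/2}Y\Sigma_l^{1/2}\|<1\qquad(1\le l\le L),\tag{U}$$

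$$\Sigma_1\succ A_1,\qquad\Sigma_{l+1}\succ A_{l+1}+\sigma_w^2\mathrm E_l[D(\Sigma_l\star Y)D]\qquad(1\le l<L),\tag{F}$$

$$\Gamma_{l-1}\succ w_l\mathrm E_l[Y\star\Sigma_l]\qquad(2\le l\le L).\tag{B}$$

A fourth condition accounts for outliers. Define

$$\mathsf A_l=\mathrm E_l[D(\Sigma_l\star Y)D\otimes ee^\top],\qquad\mathsf B_l=\mathrm E_l[D(I-\Sigma_lY)^{-1}\otimes e\xi^\top],$$

$$\mathsf C_l=\mathrm E_l[(Y\star\Sigma_l)\otimes\xi\xi^\top],\qquad\mathsf G_l=\Gamma_l\otimes I.$$

Starting from $\Delta_L=0$, run the recurrence

$$\Delta_{l-1}=w_l\big(\mathsf C_l+\mathsf B_l^\top(\Delta_l\star\mathsf A_l)\mathsf B_l\big)-\mathsf G_{l-1},\tag{2}$$

and require

$$\mathsf A_l^{1/2}\Delta_l\mathsf A_l^{1/2}\prec I\qquad(l=L-1,\dots,1).\tag{O}$$

**Theorem 2.** *For fixed finite $T$, we have $\lambda_{max}/M\to\Lambda$, where $\Lambda$ is the infimum of those $\lambda$ for which (U), (F), (B) and (O) have a common solution. A solution exists for every $\lambda>\Lambda$.*

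### 3.3 Maximum eigenvalue for a large sample size

Now let $T\to\infty$ with $T/\log M\to\tau\in[0,\infty]$. The expected FIM has $\tau=\infty$. For $c,g\ge0$ and $l<L$, define

$$\beta^*_l(c,g)=\sup_\nu\Big\{c\int\phi'^2d\nu+g\Big(\int\phi'd\nu\Big)^2\Big\}.$$

Here $\nu$ ranges over probability measures for which $\mathrm{KL}(\nu\|\mathcal N(a,\sigma_l^2))$ is finite and at most $1/\tau$ for some $a\in\mathbb R$. Put $\beta^*_L(c,g)=c+g$. For ReLU, $\beta_l^*(c,g)=c+g$ for every $\tau$.

The unknowns are now nonnegative numbers $v_l,c_l,g_l$, with $c_L=1/\lambda$ and $g_L=0$. In layer $l$ write

$$\beta=c_ln+g_lm^2,\qquad\rho=\frac{v_l}{1-v_l\beta}.$$

The first three conditions become

$$v_l\,\beta_l^*(c_l,g_l)<1,\tag{U′}$$

$$v_1>0,\qquad v_{l+1}>\alpha_l\hat q^l_{st}+\sigma_w^2\mathrm E_l[\rho m^2],\tag{F′}$$

$$c_{l-1}>w_lc_l\mathrm E_l[n],\qquad g_{l-1}>w_l\mathrm E_l[g_lm^2+\rho\beta^2].\tag{B′}$$

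For the fourth, let $\mathbf e=(e_0,e_1)^\top$ and $\boldsymbol\xi=(\xi_0,\xi_1)^\top$. Put $p=\langle d_1\mathbf e\rangle$ and $p'=c_l\langle d_1^2\boldsymbol\xi\rangle+g_lm\langle d_1\boldsymbol\xi\rangle$. Condition (O′) is (O), with (2) applied to the $2\times2$ matrices

$$\mathsf A'_l=\mathrm E_l[\rho pp^\top],\qquad\mathsf B'_l=\mathrm E_l[d_1\mathbf e\boldsymbol\xi^\top+\rho pp'^\top],\qquad\mathsf G'_l=\mathrm{diag}(c_l+g_l,c_l),$$

$$\mathsf C'_l=\mathrm E_l\big[c_ld_1^2\boldsymbol\xi\boldsymbol\xi^\top+g_l\langle d_1\boldsymbol\xi\rangle\langle d_1\boldsymbol\xi\rangle^\top+\rho p'p'^\top\big].$$

We denote the resulting sequence by $\Delta'_l$.

**Theorem 3.** *If $T\to\infty$ and $T/\log M\to\tau$, then $\lambda_{max}/M\to\Lambda$, where $\Lambda$ is the infimum of those $\lambda$ for which (U′), (F′), (B′) and (O′) have a common solution. A solution exists for every $\lambda>\Lambda$.*

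Theorems 2 and 3 are proved in A.3. Every sequence of sample sizes has a subsequence covered by one of them.

**Corollary 4.** *We have $\Lambda\ge\Lambda_0$. Equality holds if and only if $\gamma=0$, or $L=2$ and $T\to\infty$. Moreover, when $T\to\infty$,*

$$\Lambda\ge\alpha\kappa_2+2\Big(\gamma\sum_{l=1}^{L-1}\frac{(\tilde q^l_{st}k^l_{st})^2}{\alpha_l}\Big)^{1/2}.\tag{3}$$

**Corollary 5.** *The limit $\Lambda_\infty=\lim_{\gamma\to\infty}\Lambda/\gamma$ exists, and $\lambda_{max}/C\to\Lambda_\infty$ whenever $C/M\to\infty$. For $L=3$ and $T\to\infty$,*

$$\Lambda_\infty=\sigma_w^2\frac{\alpha_1}{\alpha_2}\,\hat q^1_{st}\,\beta_2^*(1,0).$$

Both are proved in A.4. For tanh, $\beta_2^*(1,0)$ equals $1$ at $\tau=0$ and is smaller at $\tau=\infty$. The dependence on $T/\log M$ therefore does occur. It comes from rare units whose slope is large on most of the samples.

## 4 Consequences for learning

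### 4.1 Learning rate

Suppose a zero of the squared loss is drawn from our ensemble. By [1, Lemma 6], linearized gradient descent with momentum $\mu$ becomes unstable there above the rate $2(1+\mu)/\lambda_{max}$. This critical rate is thus asymptotic to $2(1+\mu)/(\Lambda M)$. By (3), in deep networks the correction to (1) is at least of order $\sqrt{C/M}$, which is much larger than $C/M$ for a small output layer.

### 4.2 Failure of gradient independence

Gradient independence [1, Assumption 1] replaces the weights in backpropagation by independent copies. Let $F^{ind}$ be the FIM formed in this way.

**Theorem 6.** *We have $\|F^{ind}\|/M\to\Lambda^{ind}\le\Lambda$, where $\Lambda^{ind}$ is defined by omitting (O) or (O′). The inequality is strict for ReLU networks with $L=4$, $T\to\infty$, $\sigma_w=\sigma_b=\alpha_3=\gamma=1$ and $\alpha_0=\alpha_1=\alpha_2=\delta$, for all sufficiently small $\delta>0$.*

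The proof is in A.5. In this example the assumption predicts stability for learning rates that are unstable.

## 5 Conclusion and discussion

The three statistics of [1] have exact limits when the output layer is wide. The first two follow from the usual macroscopic variables. The maximum also depends on rare units and on the reuse of weights in backpropagation.

Our formula for it is variational, and we do not obtain a closed form in general. The proof uses Gaussian weights, fixed depth, and more regularity of $\phi$ than the square integrability assumed in [1]. Structured inputs and non-Gaussian weights are left open.

# Supplementary Materials

## A Proofs

Constants $K$ do not depend on $M$ or $T$. Statements about the random network hold with probability tending to one. Matrix errors $o(1)$ are in operator norm. A strict inequality holds *with margin* if its gap is bounded below independently of $M$.

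### A.1 Preparations

**Reducing the sample size.** We have $\|W^l\|\le K$ and $|b^l|^2\le KM$. Hence the FIM of one input $x$ has norm at most $K(M+|x|^2)$. Inputs with $|x|^2>2M_0$ contribute an exponentially small expected norm. Given the parameters, the matrix Bernstein inequality [15] bounds the expected deviation of the remaining part of $F/M$ from its mean by
$$K\big(\sqrt{\log P/T}+\log P/T\big).$$
Thus all sample sizes $T\ge\log^2M$ give the same $F/M$ up to $o(1)$. In proofs about $\lambda_{max}$ with $\gamma<\infty$, we may therefore assume $T\le\lceil\log^2M\rceil$. This does not change $\tau$.

**Conditioning on the forward pass.** Put $\bar h^0=0$ and $\bar h^l=\bar\phi_l(W^l\bar h^{l-1}+b^l)$, where $\bar\phi_l(a)=\mathrm E\phi(a+\sigma_l\xi_1)$. For $1\le l<L$, let $H_l$ have the $T+1$ columns

$$\bar h^l/\sqrt{\hat q^l_{st}},\qquad(h^l(t)-\bar h^l)/\sqrt{\hat q^l-\hat q^l_{st}}.$$

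Let $H_0$ have the columns $x(t)$. Take a polar decomposition $H_l=O_lQ_l^{1/2}$ with $O_l^\top O_l=M_lI$, and set

$$\Pi_l=O_lO_l^\top/M_l,\qquad\Xi_{l+1}=W^{l+1}O_l/\sigma_w.$$

The entries of $\Xi_{l+1}$ are independent standard Gaussians, independent of the preceding layers. Add an independent zeroth column to $\Xi_1$.

The forward pass is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the inputs, the biases and the $\Xi_l$. For $l\ge1$ we can realize the weights as

$$W^{l+1}=\bar W^{l+1}+\tilde W^{l+1}\Pi_l^\perp,\qquad\bar W^{l+1}=\sigma_w\Xi_{l+1}O_l^\top/M_l,\tag{A.1}$$

where $\Pi_l^\perp=I-\Pi_l$, and the $\tilde W^l$ are copies of the $W^l$, independent of each other and of $\mathcal F$.

To unit $i$ of layer $l$ attach the triple $(D,e,\xi)$ consisting of $D_i=\mathrm{diag}(\phi'(u_i^l(t)))_t$ and the $i$th rows of $O_l$ and $\Xi_l$. In layer $L$ use $D_i=I$ and $O_L=0$, so that $\Pi_L=0$. Write $\mathrm{Av}_l$ for the average over units.

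**Lemma 7.** *Let $l<L$. Consider a matrix function of $(D,e,\xi)$ of polylogarithmic dimension, whose size and local Lipschitz constant are polynomial in $\log M$, $|e|$ and $|\xi|$. Its average $\mathrm{Av}_l$ equals its expectation $\mathrm E_l$ up to $o(1)$. This is uniform over boundedly many bounded parameters on which it depends in the same way. Also, $\max_i(\Pi_l)_{ii}=o(1)$ and $\Xi_L^\top\Xi_L/M=\gamma I+o(1)$.*

*Proof.* Build independent reference units from $b_i^l/\sigma_b$ and the rows of $\Xi_l$. Call an error small if it is at most $M^{-1/2}(\log M)^K$. All the Gaussians involved are bounded by $\log M$, and $Q_0-I$ is small.

Suppose $Q_{l-1}-I$ is small. Since $W^lH_{l-1}=\sigma_w\Xi_lQ_{l-1}^{1/2}$, all pre-activations differ from their reference values by small errors. So do the rows of $H_l$. The identity $\mathrm E_l[ee^\top]=I$ and Chebyshev's inequality show that $Q_l-I$ is small. This completes an induction, and controls the rows of $O_l$ as well.

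The slopes also have small errors, except where a reference value $u_t$ lies within $M^{-1/3}$ of a breakpoint. Given $\bar u$, these exceptions are independent and have probability $O(M^{-1/3})$. Thus at most $M^{3/4}$ units have an exception, and no unit has more than three. Chebyshev's inequality for the reference units now gives the averages, and a net of polylogarithmic size gives uniformity. The last claim also follows from Chebyshev's inequality. ∎

**Lemma 8.** *The following limits are uniform over bounded parameters. For fixed $T$, $\max_i\|\Sigma^{1/2}D_i\Gamma D_i\Sigma^{1/2}\|$ tends to the essential supremum in (U). For $T\to\infty$,*
$$\max_i\iota^\top D_i(cI+gJ)D_i\iota\to\beta_l^*(c,g).$$

*Proof.* By equicontinuity we may fix the parameters, and layer $L$ is trivial. For fixed $T$, the reference slopes have support $\mathcal R^T$, where $\mathcal R$ is the essential range of $\phi'$. The actual slopes lie in this set because the biases have densities. By Lemma 7, every neighborhood of a point of this set is visited. This proves the first claim.

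For $T\to\infty$, the preceding proof allows us to use the reference units. Writing $y^2=\max_\mu(2\mu y-\mu^2)$ and taking a finite net of $\mu$, it suffices to show, for bounded $\psi$, that

$$\max_i\frac1T\sum_t\psi(u_{i,t})\to\psi^*(1/\tau).$$

Here $\psi^*(r)$ is the supremum of $\int\psi\,d\nu$ over $a$ and $\nu$ with finite $\mathrm{KL}(\nu\|\mathcal N(a,\sigma_l^2))\le r$. For fixed $a$, the supremum is concave and nondecreasing in $r$. By Pinsker's inequality, it increases by at most $\|\psi\|_\infty\sqrt{2h}$ over an interval of length $h$. Hence $\psi^*$ is continuous on $[0,\infty]$.

Suppose $y>\psi^*(1/\tau)$ and $\tau>0$. Choose $r>1/\tau$ with $y>\psi^*(r)$. By Chernoff's bound, a unit exceeds $y$ with probability at most $e^{-Tr}=o(1/M)$. For $\tau=0$ the upper bound is immediate.

Suppose $y<\psi^*(1/\tau)$ and $\tau<\infty$. There is a $\nu$ with $\int\psi\,d\nu>y$ whose divergence is below some $r<1/\tau$ for all $a$ in an interval. The variable $\bar u$ falls in this interval with fixed positive probability. By Cramér's lower bound and Fatou's lemma, a unit exceeds $y$ with probability at least $e^{-Tr}\gg1/M$. By independence, some unit does so. For $\tau=\infty$, use the law of large numbers instead. ∎

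### A.2 Theorem 1

Fix two inputs, indexed by $s,t$, which may coincide. Let $X_l=\nabla_\theta u^l(s)^\top\nabla_\theta u^l(t)/M$, an $M_l\times M_l$ matrix. The chain rule gives

$$X_{l+1}=\frac{h^l(s)\cdot h^l(t)+1}{M}I+W^{l+1}Z_l(W^{l+1})^\top,\qquad(Z_l)_{ij}=\phi'(u_i^l(s))(X_l)_{ij}\phi'(u_j^l(t)).$$

Let $k_l$ be $k^l$ if $s=t$, and $k^l_{st}$ otherwise. We claim that $\mathrm{Av}_l[((X_l)_{ii}-k_l)^2]\to0$, and that for bounded $\mathcal F$-measurable weights $a_i,a'_j$,

$$\frac1{M_l}\sum_{i\ne j}a_ia'_j(X_l)_{ij}^2=\nu_l\,\mathrm{Av}_l[a]\,\mathrm{Av}_l[a']+o(1).$$

Here $\nu_1=0$ and

$$\nu_{l+1}=\sigma_w^4\frac{\alpha_{l+1}}{\alpha_l}\big(k_l^2\,\mathrm E_l[d_s^2d_t^2]+\nu_l\,\mathrm E_l[n]^2\big).\tag{A.2}$$

The claims are clear for $l=1$. If they hold in layer $l$, then $\mathrm{Tr}Z_l/M_l\to k_l\mathrm E_l[d_sd_t]$, and $\|Z_l\|_F^2/M_l$ tends to the parenthesis in (A.2).

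Apply (A.1) with these inputs alone. Then $\|W^{l+1}-\tilde W^{l+1}\|_F^2/M_{l+1}\to0$, so we may replace $W^{l+1}$ by $\tilde W^{l+1}$. Condition on $\mathcal F$ and $Z_l$. The diagonal entries of $\tilde WZ_l\tilde W^\top$ have mean $\sigma_w^2\mathrm{Tr}Z_l/M_l$ and variance $O(1/M)$. The squared off-diagonal entries have mean $\sigma_w^4\|Z_l\|_F^2/M_l^2$ and variance $O(M^{-2})$, and are independent when their indices are disjoint. Chebyshev's inequality proves both claims in layer $l+1$.

It follows that $\mathrm{Tr}X_L/C\to k_L$ and $\|X_L\|_F^2/C\to k_L^2+\nu_L$. Solving (A.2) gives $\nu_L=\gamma\kappa_3$ for $s=t$ and $\nu_L=\gamma\kappa_4$ otherwise. Since $\|X_L\|$ has bounded moments, the limits hold in $L^1$.

Finally, $\mathrm{Tr}F/M$ is the average of $\mathrm{Tr}X_L$ over $s=t$, and $\mathrm{Tr}F^2/M^2$ is the average of $\|X_L\|_F^2$ over all pairs. Convergence in $L^1$ passes to these averages for any $T\le\infty$. ∎

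### A.3 Theorems 2 and 3

We replace the Gaussian matrices in (A.1) by free ones and characterize the resulting norm exactly. We then express the characterization through averages over units and pass to the limit.

#### (i) Passing to a free model

Work on $\bigoplus_{l=1}^L\mathbb R^T\otimes\mathbb R^{M_l}$. Let $\mathbf D_l$ be the diagonal matrix of all slopes in layer $l$. Let $N$ have the blocks $N_{l+1,l}=(I\otimes W^{l+1})\mathbf D_l$ and no others. Put

$$(\hat A_l)_{st}=\frac{h^{l-1}(s)\cdot h^{l-1}(t)+1}{MT},\qquad\hat{\mathbf A}=\bigoplus_l\hat A_l\otimes I .$$

By A.1, $\hat A_l=A_l+o(1)$. The matrix $R=(I-N)^{-1}$ is a polynomial in $N$. By the chain rule, $F/M$ has the same nonzero eigenvalues as

$$\Theta=(R\hat{\mathbf A}R^*)_{LL}.$$

Define $\bar N$ by using $\bar W$ in place of $W$. Define $N^\circ$ and $\Theta^\circ$ by replacing the entries of the $\tilde W^l$ with free circular variables of the same variance. All these operators have bounded norm.

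For $\mathbf S,\mathbf B\succeq0$, put $X=R\mathbf SR^*$ and

$$\mathcal L(\mathbf S,\mathbf B,N)=\begin{pmatrix}-\mathbf S&I-N\\I-N^*&-\mathbf B\end{pmatrix}.$$

Elimination shows that $\mathcal L$ is invertible exactly when $I-X\mathbf B$ is, and then

$$\mathcal L^{-1}=\begin{pmatrix}R^*(\mathbf B\star X)R&R^*(I-\mathbf BX)^{-1}\\(I-X\mathbf B)^{-1}R&X\star\mathbf B\end{pmatrix}.\tag{A.3}$$

We use three facts about $x=X_0\otimes1+\sum_jX_j\otimes s_j$, where the $X_j$ are self-adjoint $d\times d$ matrices and the $s_j$ are free semicircular operators on the full Fock space. Let $\mathcal S(G)=\sum_{j\ge1}X_jGX_j$, and let $\mathcal E$ denote the vacuum block.

1. **Comparison** [10, Theorem 2.2]. Let $Z$ be obtained from $x$ by replacing the $s_j$ with independent standard Gaussians. Let $\sigma^2=\|\mathcal S(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-e^{-t^2}$, the spectra of $Z$ and $x$ are within Hausdorff distance $K(\sqrt{v\sigma}\log^{3/4}d+vt)$.

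2. **Uniqueness** [16]. For $\operatorname{Im}z>0$, the equation $G^{-1}=X_0-z-\mathcal S(G)$ has exactly one solution with $\operatorname{Im}G\succ0$.

3. **Schur complements.** If $x$ is invertible, then $G=\mathcal Ex^{-1}$ satisfies $G=(X_0-\mathcal S(G))^{-1}$. If $G_0=X_0^{-1}$ and $G_n=(X_0-\mathcal S(G_{n-1}))^{-1}$ exist for all $n$, then the compression $x_n$ to words of length at most $n$ is invertible for all $n$.

For the third fact, group the nonempty words by their last letter. The compression of $x$ to each group is a copy of $x$, and that of $x_n$ is a copy of $x_{n-1}$. Now take the Schur complement onto the vacuum.

**Lemma 9.** *$\|\Theta\|-\|\Theta^\circ\|\to0$.*

*Proof.* Let $P_L$ project onto the last layer. Given $\mathcal F$, the matrix $\mathcal L(\hat{\mathbf A},\epsilon P_L,N)$ is Gaussian, with $\sigma=O(1)$ and $v^2=O(T/M)$. By Fact 1, its spectrum is within $o(1)$ of that of its semicircular model.

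The covariance maps of the semicircular and circular models differ only through terms $\mathrm E[(I\otimes\tilde W)Z(I\otimes\tilde W)]$ and their transposed versions. The $(s,t)$ block of this term is $\sigma_w^2Z_{st}^\top/M_l$. The maps therefore differ by $O(T/M)$ in norm.

We show that this moves the spectrum by $o(1)$. Let $x,x'$ have the same constant term. Suppose $\|x^{-1}\|\le1/\delta$ and $\|\mathcal S'-\mathcal S\|\le\delta^2/16$. For $\|B\|\le\delta/2$, the function $G(B)=\mathcal E(x-B)^{-1}$ is bounded by $2/\delta$ and has Lipschitz constant $4/\delta^2$. By contraction, the equation

$$B=zI+(\mathcal S'-\mathcal S)(G(B))$$

has an analytic solution $B(z)$ for $|z|<\delta/4$, which is self-adjoint for real $z$. For $\operatorname{Im}z>0$ we have $\|\operatorname{Im}B-(\operatorname{Im}z)I\|\le\|\operatorname{Im}B\|/4$. Hence $\operatorname{Im}B\succ0$ and $\operatorname{Im}G(B)\succ0$. Facts 2 and 3 give $G(B(z))=\mathcal E(x'-z)^{-1}$. By Stieltjes inversion and faithfulness of the trace, $x'$ has no spectrum in $(-\delta/4,\delta/4)$. Translating, and exchanging $x$ and $x'$, bounds the Hausdorff distance by $4\|\mathcal S'-\mathcal S\|^{1/2}$.

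Thus the spectra of $\mathcal L(\hat{\mathbf A},\epsilon P_L,N)$ and $\mathcal L(\hat{\mathbf A},\epsilon P_L,N^\circ)$ are $o(1)$ apart. A net makes this uniform over bounded $\epsilon\ge0$. By (A.3), $1+\|\mathcal L^{-1}\|$ and $1+\|(I-\epsilon\Theta)^{-1}\|$ are comparable, in both models. So each spectral point of $\Theta$ bounded away from zero is within $o(1)$ of one of $\Theta^\circ$, and conversely. ∎

#### (ii) The norm of the free model

A *family* consists of positive semidefinite $T\times T$ matrices $\Sigma_l,\Gamma_l$, with $\Gamma_L=\epsilon I$. Put

$$\mathbf S=\bigoplus_l\Sigma_l\otimes I,\qquad\mathbf B=\bigoplus_l\mathbf D_l(\Gamma_l\otimes\Pi_l^\perp)\mathbf D_l,\qquad r=\|\mathbf B^{1/2}(I-\bar N)^{-1}\mathbf S^{1/2}\|.$$

When $r<1$, let $G=\mathcal L(\mathbf S,\mathbf B,\bar N)^{-1}$, with diagonal blocks $G^{11}$ and $G^{22}$. Write $\mathrm{Tr}_2$ for the partial trace over units, and define

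$$\Phi_1=0,\qquad\Phi_{l+1}=\frac{\sigma_w^2}{M_l}\mathrm{Tr}_2[\Pi_l^\perp\mathbf D_lG^{22}_{ll}\mathbf D_l\Pi_l^\perp],\qquad\Psi_l=\frac{\sigma_w^2}{M_l}\mathrm{Tr}_2G^{11}_{l+1,l+1}.$$

The number $r$ increases with the family. By (A.3), the matrices $\Phi_l,\Psi_l$ are positive semidefinite and also increase with the family. The covariance map of the circular model sends $G$ to the block diagonal matrix with blocks

$$\Phi_l\otimes I\quad\text{and}\quad\mathbf D_l(\Psi_l\otimes\Pi_l^\perp)\mathbf D_l,\qquad\text{where }\Psi_L=0.\tag{A.4}$$

**Lemma 10.** *Fix $\epsilon,\delta>0$.*

*(a) If a family satisfies $r<1$, $\Sigma_l\succeq\hat A_l+\Phi_l$ and $\Gamma_l\succeq\Psi_l$ for all $l$, then $\epsilon\|\Theta^\circ\|\le1$.*

*(b) If $\epsilon\|\Theta^\circ\|\le1-\delta$, there is a bounded family for which $r<1$ with margin and*

$$\Sigma_l=\hat A_l+\Phi_l+\eta I\quad(l\le L),\qquad\Gamma_l=\Psi_l+\eta I\quad(l<L),$$

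*where $\eta>0$ is independent of $M$.*

*Proof.* (a) Take $\epsilon'\in[0,\epsilon]$ and apply Fact 3 to $\mathcal L(\hat{\mathbf A},\epsilon'P_L,N^\circ)$. By (A.4), its iteration is $(\Sigma,\Gamma)\mapsto(\hat A+\Phi,\Psi)$, started at $(\hat A,0)$, with $\Gamma_L=\epsilon'I$ held fixed. By monotonicity, all iterates lie below the given family and have $r<1$.

Every Fock compression is therefore invertible for every $\epsilon'\le\epsilon$. Form $\Theta_n^\circ$ from the compression of $N^\circ$. Then $I-\epsilon'\Theta_n^\circ$ is invertible for all such $\epsilon'$, so $\epsilon\|\Theta_n^\circ\|<1$. Since $\Theta_n^\circ\to\Theta^\circ$ strongly, (a) follows.

(b) For $t\in[0,1]$, form $\mathbf S^0,\mathbf B^0_t$ from $\Sigma_l=\hat A_l+\eta I$, $\Gamma_l=t\eta I$ for $l<L$, and $\Gamma_L=t\epsilon I$. For a small constant $\eta$,
$$\|(\mathbf B_t^0)^{1/2}(I-N^\circ)^{-1}(\mathbf S^0)^{1/2}\|^2\le1-\delta/2.$$
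By (A.3), $\mathcal L(\mathbf S^0,\mathbf B^0_t,N^\circ)$ has a uniformly bounded inverse with positive semidefinite diagonal blocks. Fact 3 and (A.4) identify its vacuum block with $\mathcal L(\mathbf S_t,\mathbf B_t,\bar N)^{-1}$, for a bounded family that is continuous in $t$. At $t=1$ this family satisfies the stated equations.

At $t=0$ we have $G^{11}=0$, so $r=0$. Invertibility excludes $r=1$, so $r<1$ throughout. Finally, $r^2/(1-r^2)=\|\mathbf B^{1/2}G^{22}\mathbf B^{1/2}\|\le K$ gives the margin. ∎

#### (iii) Averages over units

The *empirical* versions of (U), (F), (B) and (O) use $\max_i$, $\mathrm{Av}_l$, $\hat A_l$ and $\sigma_w^2M_l/M_{l-1}$ in place of the essential supremum, $\mathrm E_l$, $A_l$ and $w_l$.

**Lemma 11.** *For a bounded family, $r<1$ holds with margin if and only if empirical (U) and (O) hold with margin. In that case, $\hat A_l+\Phi_l$ and $\Psi_l$ equal the right sides of empirical (F) and (B) up to $o(1)$.*

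*Proof.* The diagonal blocks of $(I-\bar N)^{-1}$ are identities. Compressing to one unit gives
$$(1-(\Pi_l)_{ii})\,\|\Sigma_l^{1/2}D_i\Gamma_lD_i\Sigma_l^{1/2}\|\le r^2.$$
So a margin for $r$ gives one for (U). Assume the latter from now on.

The number $1-r^2$ is the least eigenvalue of the quadratic form

$$\sum_l\big(|\zeta_l|^2-y_l^\top\mathbf B_ly_l\big),\qquad y_l=\mathbf S_l^{1/2}\zeta_l+\bar N_{l,l-1}y_{l-1},\quad y_0=0.$$

Eliminate $\zeta_L,\dots,\zeta_1$ in turn. The pivots are $I-\mathbf S_l^{1/2}Z_l\mathbf S_l^{1/2}$, where

$$Z_L=\mathbf B_L,\qquad Z_{l-1}=\mathbf B_{l-1}+\bar N_{l,l-1}^\top(Z_l\star\mathbf S_l)\bar N_{l,l-1}.$$

Since $L$ is fixed, the form is positive with margin exactly when all pivots are.

Put $\mathbf Y_l=\mathbf D_l(\Gamma_l\otimes I)\mathbf D_l$ and $V_l=\mathbf D_l(I\otimes O_l)/\sqrt{M_l}$. Then

$$\mathbf B_l=\mathbf Y_l-V_l\mathsf G_lV_l^\top,\qquad\bar N_{l,l-1}=\frac{\sigma_w}{\sqrt{M_{l-1}}}(I\otimes\Xi_l)V_{l-1}^\top,$$

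and the empirical $\mathsf A_l$ is $V_l^\top(\mathbf S_l\star\mathbf Y_l)V_l$. The Woodbury identity reads

$$(\mathbf Y+V\Delta V^\top)\star\mathbf S=\mathbf Y\star\mathbf S+(I-\mathbf Y\mathbf S)^{-1}V(\Delta\star\mathsf A)V^\top(I-\mathbf S\mathbf Y)^{-1}.$$

It shows by induction that $Z_l=\mathbf Y_l+V_l\Delta_lV_l^\top$, with $\Delta_l$ given by the empirical version of (2). By (U), the matrix $I-\mathbf S_l^{1/2}\mathbf Y_l\mathbf S_l^{1/2}$ is positive with margin. Conjugating the pivot by its inverse square root gives $I-Q\Delta_lQ^\top$, where $Q^\top Q=\mathsf A_l$. This is positive with margin exactly when (O) holds with margin in layer $l$.

For the last claim, $\mathcal L(\mathbf S,\mathbf B,\bar N)$ and $\mathcal L(\mathbf S,\mathbf Y,0)$ have bounded inverses and differ in rank $O(T^2)$. Exchanging the inverses and deleting $\Pi_l^\perp$ changes $\Phi_l$ and $\Psi_l$ by $O(T^2/M)$. By (A.3), the second inverse has diagonal blocks $\mathbf Y\star\mathbf S$ and $\mathbf S\star\mathbf Y$. These give (B) and (F). ∎

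#### (iv) Large sample sizes

**Lemma 12.** *Let $T\to\infty$, $\Sigma_l=v_lJ$ and $\Gamma_l=c_lI+g_lJ$, with bounded nonnegative coefficients. In each layer, empirical (U) holds with margin if and only if (U′) does. Under this condition:*

*(a) The right sides of empirical (F) and (B) equal $aJ+o(1)$ and $cI+gJ+o(1)$, where $a$ and $(c,g)$ are the right sides of (F′) and (B′).*

*(b) Empirical (O) with margin implies (O′) with margin. The converse holds under (B′).*

*Proof.* The first assertion is Lemma 8. Drop the layer index, and put $\hat m=\iota^\top D\iota$ and $\hat\rho=v/(1-v\iota^\top Y\iota)$. Then

$$\Sigma\star Y=\hat\rho J,\qquad(I-\Sigma Y)^{-1}=I+\hat\rho JY,\qquad Y\star\Sigma=cD^2+gDJD+\hat\rho YJY.\tag{A.5}$$

Truncate the denominator of $\hat\rho$ from below at half the margin. This affects no actual unit, and Lemma 7 lets us replace averages by reference expectations. For the reference unit, $\hat m\to m$ and $\hat\rho\to\rho$ in every $L^p$ with $p<\infty$.

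Write $Z\simeq Z'$ for random vectors with $\|\mathrm E[(Z-Z')(Z-Z')^\top]\|\to0$. Conditional independence gives $D\iota\simeq m\iota$ and $Y\iota=cD^2\iota+g\hat mD\iota\simeq\beta\iota$. Together with (A.5), this proves (a).

For (b), define $U:\mathbb R^2\oplus\mathbb R^T\to\mathbb R^T\otimes\mathbb R^{T+1}$ by

$$U(y_0,y_1,z)_{t0}=y_0/\sqrt T,\qquad U(y_0,y_1,z)_{ts}=(y_1\delta_{ts}+z_s)/\sqrt T\quad(s\ge1).$$

Then $U^\top U=I+O(T^{-1/2})$. Let $a$ be $e$ or $\xi$, and put $a_+=(a_1,\dots,a_T)$. For $\psi_t=\psi(\bar u,\xi_t)$ of polynomial growth,

$$\mathrm{diag}(\psi_t)\iota\otimes a\simeq U\big(\langle\psi_1\rangle a_0,\ \langle\psi_1a_1\rangle,\ \langle\psi_1\rangle a_+\big).\tag{A.6}$$

Indeed, the difference has entries $T^{-1/2}[(\psi_t-\langle\psi_1\rangle)a_s-\delta_{ts}\langle\psi_1a_1\rangle]$. They are centered and have variance $O(1/T)$. The only possible correlations are between $(t,0)$ and $(t,t)$, and between $(t,s)$ and $(s,t)$. Their covariance matrix thus has norm $O(1/T)$.

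Unit linear combinations of the entries of $a$ have bounded fourth moments. Hölder's inequality therefore allows us to replace $\hat m,\hat\rho$ by $m,\rho$. In particular, $D\iota\otimes e\simeq U(p,me_+)$ and $Y\iota\otimes\xi\simeq U(p',\beta\xi_+)$. Since $e_+$ and $\xi_+$ are conditionally centered with i.i.d. entries, (A.5) yields

$$\mathsf A=U(\mathsf A'\oplus a''I)U^\top+o(1),\qquad\mathsf BU=U(\mathsf B'\oplus b''I)+o(1),$$

$$U^\top\mathsf CU=\mathsf C'\oplus c''I+o(1),\qquad U^\top\mathsf GU=\mathsf G'\oplus(c+g)I+o(1).$$

Here $a''\ge0$ and $b''$ are bounded scalars, and $c''=\mathrm E[\beta+\rho\beta^2]$.

Two terms in this computation are not outer products of the vectors in (A.6), and we check them directly. First,

$$\mathrm E[D\otimes e\xi^\top]\,U(y,z)=\mathrm E[(y_0\xi_0+z\cdot\xi_+)\,D\iota\otimes e]+y_1\mathrm E[\mathrm{diag}(d_t\xi_t)\iota\otimes e].$$

By (A.6), this is $U(\mathrm E[d_1\mathbf e\boldsymbol\xi^\top]y,\ \mathrm E[me_1\xi_1]z)+o(1)$, uniformly over unit vectors $(y,z)$. Second, the quadratic form of $\mathrm E[D^2\otimes\xi\xi^\top]$ at $U(y,z)$ is

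$$\frac1T\sum_t\mathrm E[d_t^2(y_0\xi_0+y_1\xi_t+z\cdot\xi_+)^2]=y^\top\mathrm E[d_1^2\boldsymbol\xi\boldsymbol\xi^\top]y+\mathrm E[n]|z|^2+O(T^{-1/2}).$$

Now insert these formulas in (2), using $U^\top(\Delta\star UQU^\top)U=(U^\top\Delta U)\star Q$. As long as the conditions in the higher layers hold with margin, we obtain $U^\top\Delta_lU=\Delta_l'\oplus\delta_lI+o(1)$, where $\delta_L=0$ and

$$\delta_{l-1}=w_l\Big(c_l''+\frac{b_l''^2\delta_l}{1-a_l''\delta_l}\Big)-c_{l-1}-g_{l-1}.$$

Hence empirical (O) holds with margin exactly when both (O′) and $a_l''\delta_l<1$ do. Under (B′), induction gives $\delta_l\le0$, so the second requirement is automatic. ∎

#### (v) Completion of the proof

Put $\epsilon=1/\lambda$.

**A solution implies $\lambda_{max}/M\le\lambda+o(1)$.** For fixed $T$, Lemmas 7 and 8 show that a solution satisfies the empirical conditions with margin. Lemmas 11, 10(a) and 9 then give the bound.

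For $T\to\infty$, take the family of Lemma 12. By Lemmas 11 and 12, the inequalities $r<1$ and $\Gamma_l\succ\Psi_l$ hold with margin, and $\Sigma_l\succeq\hat A_l+\Phi_l-o(1)$. To absorb the last error, add $K^l\eta I$ to $\Sigma_l$. By Lemma 11, $\Phi_{l+1}$ is, up to $o(1)$, a function of $(\Sigma_l,\Gamma_l)$ alone, with a bounded local Lipschitz constant. Choose $K$ above this constant, and then $\eta>0$ small enough to preserve the margins. Lemmas 10(a) and 9 apply.

**No solution implies $\lambda_{max}/M\ge\lambda-o(1)$.** Otherwise $\lambda_{max}/M\le\lambda-\delta$ with probability bounded below along a subsequence, for some $\delta>0$. Lemmas 9, 10(b) and 11 then give a bounded family satisfying all four empirical conditions with a margin $\eta$. For fixed $T$, the uniformity in Lemmas 7 and 8 makes it a solution, which is a contradiction.

For $T\to\infty$, we extract a scalar solution from this family. Let $v_l$ be the largest number with $v_lJ\preceq\Sigma_l$. Starting from $(c_L,g_L)=(\epsilon,0)$, define $c_{l-1}$ and $g_{l-1}$ as the right sides of (B′) plus $\eta/3$.

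Suppose $c_lI+g_lJ\preceq\Gamma_l$. Then (U′) holds with margin in layer $l$. Monotonicity of $\star$ and Lemma 12(a) give $c_{l-1}I+g_{l-1}J\preceq\Gamma_{l-1}$. Thus (U′) and (B′) hold throughout. In the same way, empirical (F) gives

$$\Sigma_{l+1}\succeq\big(\alpha_l\hat q_{st}^l+\sigma_w^2\mathrm E_l[\rho m^2]\big)J+(\eta-o(1))I.$$

Together with $v_1\ge\eta$, this implies (F′). Finally, $r$ is monotone, so it keeps its margin for the smaller scalar family. Lemmas 11 and 12(b) give (O′), again a contradiction.

Since $\lambda_{max}=O(M)$, the two implications show that $\Lambda$ is finite, that $\lambda_{max}/M\to\Lambda$, and that a solution exists for every $\lambda>\Lambda$. ∎

### A.4 Corollaries 4 and 5

**Corollary 4.** For fixed $T$, let $\Sigma_l^0=k_{st}^lJ+(k^l-k^l_{st})I/T\succ0$. These matrices satisfy (F) with equality when $Y=0$, and $\|\Sigma_L^0\|=\Lambda_0$. Any solution has $\Sigma_l\succeq\Sigma_l^0$ and $\Gamma_{L-1}\succeq w_LI/\lambda$. By monotonicity and $\Sigma\star Y\succeq\Sigma+\Sigma Y\Sigma$,

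$$\lambda I\succ\Sigma_L\succeq\Sigma_L^0+\frac{\sigma_w^2w_L}\lambda\mathrm E_{L-1}[(D\Sigma_{L-1}^0D)^2].$$

The last expectation dominates $(\mathrm E_{L-1}[D\Sigma_{L-1}^0D])^2\succ0$. Hence $\Lambda\ge\Lambda_0$, strictly if $\gamma>0$.

For $T\to\infty$, put $z_l=c_l+g_l$, so that $\beta\ge z_lm^2$. Condition (B′) gives $z_{L-1}\ge w_L/(\lambda-v_L)$ and $z_{l-1}\ge w_lz_l\mathrm E_l[m^2]$. Thus
$$z_l\ge\frac{\sigma_w^2\gamma\,\tilde q_{st}^{l+1}}{\alpha_l(\lambda-v_L)}.$$
Use $\rho\ge v_l+v_l^2z_lm^2$, $v_l\ge k^l_{st}$ and $\mathrm E[m^4]\ge\mathrm E[m^2]^2$ in (F′). This gives

$$(v_L-k_{st}^L)(\lambda-v_L)\ge\gamma\sum_{l<L}(\tilde q^l_{st}k_{st}^l)^2/\alpha_l.$$

The inequality of arithmetic and geometric means gives (3). Its sum is positive when $L\ge3$. When $L=2$, choosing $v_1$ small solves the system for every $\lambda>\Lambda_0$.

Finally, let $\gamma=0$ and $\lambda>\Lambda_0$. Choose the forward unknowns to satisfy the forward condition strictly when the hidden backward unknowns vanish, keeping $\|\Sigma_L\|$ or $v_L$ below $\lambda$. Since $w_L=0$, the backward condition has solutions of size $O(t)$ for all small $t>0$. For these, (2) gives matrices of size $O(t)$, so all conditions hold. ∎

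**Corollary 5.** Let $F_h$ be the FIM of the network with output $h^{L-1}$. The number $\chi=\|F_h\|/M$ is bounded and does not depend on $C$. For $C\ge M_{L-1}$, the block of $F$ belonging to the hidden parameters lies between $s_{\min}(W^L)^2F_h$ and $s_{\max}(W^L)^2F_h$. The block of the last layer has norm $O(M)$. Both singular values equal $\sigma_w\sqrt{C/M_{L-1}}+O(1)$. Therefore

$$\lambda_{max}/C=\sigma_w^2\chi/\alpha_{L-1}+O(\sqrt{M/C})+o(1).$$

Apply Theorem 2 or 3 with arbitrarily large fixed $\gamma$. It follows that $\Lambda/\gamma$ has a limit and that $\sigma_w^2\chi/\alpha_{L-1}$ converges to it. The display then covers $C/M\to\infty$.

For $L=3$ and $T\to\infty$, we have $\hat A_1=o(1)$ and $\hat A_2=\alpha_1\hat q^1_{st}J+o(1)$. Thus $\chi=\alpha_1\hat q^1_{st}\max_i\|D_iJD_i\|+o(1)$, with the maximum over layer 2. Lemma 8 finishes the proof. ∎

### A.5 Theorem 6

For $F^{ind}$, the proof in A.3 applies with $\bar W=0$ and $\Pi_l=0$. Then $r^2$ is exactly the maximum in empirical (U), so the outlier condition disappears. This proves the first statement.

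Now take the ReLU example, in which $n=m$. With $a=\hat q^3_{st}$ and $0<\epsilon<1/a$, define

$$g(\epsilon)=\frac{a\epsilon^2}{1-a\epsilon},\qquad h(\epsilon)=\hat q^1_{st}\,\mathrm E_3[\epsilon m+g(\epsilon)m^2].$$

The function $h$ increases from $0$ to $\infty$ and does not depend on $\delta$. Let $h(\epsilon_*)=1$.

**Without (O′), every $\epsilon<\epsilon_*$ is feasible for small $\delta$.** Substitute $v_l=\delta\bar v_l$ for $l\le3$ and $(c_l,g_l)=(\bar c_l,\bar g_l)/\delta$ for $l\le2$. The resulting strict inequalities extend continuously to $\delta=0$, so it suffices to solve them there. Choose

$$v_4,\ c_3,\ g_3,\ \bar c_2,\ \bar g_2,\ \bar v_2\quad\text{slightly above}\quad a,\ \epsilon,\ g(\epsilon),\ \epsilon\mathrm E_3[m],\ g(\epsilon)\mathrm E_3[m^2],\ \hat q^1_{st},$$

in this order. Since $h(\epsilon)<1$, we can keep $\bar v_2(\bar c_2+\bar g_2)<1$. Then take $\bar v_3,\bar c_1,\bar g_1$ large, and finally $\bar v_1$ small. This solves (U′), (F′) and (B′).

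**With (O′), some $\epsilon_1<\epsilon_*$ is infeasible for every $\delta$.** A solution at $\epsilon<\epsilon_*$ dominates the values

$$(v_1,v_2,v_3,v_4)=(0,\delta\hat q^1_{st},0,a),\qquad c_1=g_1=0,$$

$$(c_2,g_2)=\delta^{-1}\big(\epsilon\mathrm E_3[m],\,g(\epsilon)\mathrm E_3[m^2]\big),\qquad(c_3,g_3)=(\epsilon,g(\epsilon)).$$

By Lemmas 11 and 12 and monotonicity of $r$, these values also satisfy (O′). For them, (2) gives $\Delta_3'=0$. The matrices $\delta\Delta_2'$ and $\mathsf A_2'/\delta$ do not depend on $\delta$, and the first is continuous in $\epsilon$ up to $\epsilon_*$. Since $m-\frac12$ is odd in $\bar u$,

$$(\delta\Delta_2')_{00}=\mathrm E_3[(\epsilon m+g(\epsilon)m^2)(\xi_0^2-1)]=g(\epsilon)\,\mathrm E_3[(m-\tfrac12)^2(\xi_0^2-1)].$$

This is positive. Indeed, $\mathrm E[\xi_0^2-1\mid\bar u]$ is a positive multiple of $\bar u^2-\mathrm E\bar u^2$, and $(m-\frac12)^2$ increases strictly with $|\bar u|$.

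In layer 2 we have $h(\epsilon)m^2\le v_2\beta\le m$. The Cauchy–Schwarz inequality gives $\langle d_1e_1\rangle^2\le m(1-m)\langle e_1^2\rangle$, so $(\mathsf A'_2/\delta)_{11}\le\hat q^1_{st}$. On the other hand, as $\epsilon\uparrow\epsilon_*$,

$$(\mathsf A_2'/\delta)_{00}\ge\hat q^1_{st}\,\mathrm E_2\Big[\frac{m^2e_0^2}{1-h(\epsilon)m^2}\Big]\ \uparrow\ \hat q^1_{st}\,\mathrm E_2\Big[\frac{m^2e_0^2}{1-m^2}\Big]=\infty.$$

To see the divergence, note that $\sigma_2^2\le1$ by the Gaussian Poincaré inequality. Hence $1-m\le e^{-\bar u^2/2}$ for $\bar u>0$, while $\bar u$ has variance greater than one.

Consequently $\mathsf A_2'/(\mathsf A_2')_{00}\to\mathrm{diag}(1,0)$, and the largest eigenvalue of $\mathsf A_2'^{1/2}\Delta_2'\mathsf A_2'^{1/2}$ tends to $+\infty$. So (O′) fails at some $\epsilon_1<\epsilon_*$ that does not depend on $\delta$.

Fix $\epsilon_2\in(\epsilon_1,\epsilon_*)$. For all small $\delta$, we obtain $\Lambda^{ind}\le1/\epsilon_2<1/\epsilon_1\le\Lambda$. ∎
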